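# Near-linear scenario reduction for fully random mixed-integer two-stage stochastic programs with nonnegative costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage programs with $m$ first-stage variables, fixed and complete mixed-integer recourse, and random costs, technology matrix and right-hand side. Costs are nonnegative and are positive on the integer variables, and the positive costs within one scenario differ by a factor of at most $\Delta$. Let $0<\delta\le\varepsilon\le1$. Every distribution satisfying an integrability condition can be reduced to $m\log(2\Delta)/(\varepsilon\delta)$ scenarios, up to a factor polylogarithmic in this number and a constant depending on the recourse matrix. At every point of $\mathbb R^m$, the error is at most $\varepsilon$ times the expected recourse cost plus $\delta$ times the expected cost of the reversed right-hand side. For small $\varepsilon$ and large $m$ and $\Delta$, the bound is optimal up to the polylogarithmic factor. For finite distributions, a randomized polynomial-time algorithm attains it with $\Delta^2$ in place of $\log(2\Delta)$. We also determine when the second error term can be dropped.

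**Key words** Stochastic programming – two-stage – mixed-integer – scenario reduction – relative error – value function – sparsification

## 1 Introduction

The effort of solving a mixed-integer two-stage stochastic program grows quickly with the number of scenarios. Its distribution is therefore usually replaced by one with small support. For models with random costs, technology matrices and right-hand sides, Römisch and Vigerske [26] bounded the resulting error in terms of a probability metric, with scenario reduction [14,16] as the intended application.

Their theorem leaves open how many scenarios such a model needs. It requires a compact first-stage set, and its modulus depends on the tails of the distribution. Moreover, coming within $\varepsilon$ of a density on $\mathbb R^s$ in their metric takes at least of order $\varepsilon^{-s}$ scenarios. Later work adapts the distance to the problem [3,22,29]. Sampling bounds assume a bounded feasible set together with variance or Lipschitz estimates [10,20], or a bound on the ratio of second-stage to first-stage prices [9].

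We consider the program

$$\min\{\langle c,x\rangle+F_P(x):x\in X\},\qquad F_P(x):=\int_\Xi\Phi(q,h-Tx)\,P(d\xi), \tag{1}$$

where $X\subseteq\mathbb R^m$, a scenario is a triple $\xi=(q,T,h)$, and

$$\Phi(u,t):=\inf\{\langle u,y\rangle:Wy=t,\ y\in Y\},\qquad Y:=\mathbb Z_+^{\hat k}\times\mathbb R_+^{k-\hat k}. \tag{2}$$

Let $F_P^-(x):=\int_\Xi\Phi(q,Tx-h)\,P(d\xi)$ be the expected cost when shortage and surplus are interchanged. We call a finitely supported probability measure $Q$ on $\Xi$ an *$(\varepsilon,\delta)$-reduction* of $P$ if

$$|F_Q(x)-F_P(x)|\le\varepsilon F_P(x)+\delta F_P^-(x)\qquad(x\in\mathbb R^m). \tag{3}$$

If $P$ has finite support, we take $\Xi$ to be that support, so that $Q$ selects and reweights given scenarios.

Our purpose is to bound the size of such reductions independently of $P$ and $X$. We assume an integer matrix $W$, a weak form of complete recourse, and an integrability condition. Costs must be nonnegative and positive on the integer variables, and the positive costs within each scenario may differ by a factor of at most $\Delta$. For fixed $W$ and $0<\delta\le\varepsilon\le1$, Theorem 1 shows that

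$$\frac{m\log(2\Delta)}{\varepsilon\delta}$$

scenarios suffice, up to a factor polylogarithmic in this number. The dependence on $W$ is polynomial in its encoding length.

If first-stage costs are nonnegative and $F_P^-$ is at most $\kappa$ times the objective on $X$, then about $\kappa m\log(2\Delta)/\varepsilon^2$ scenarios preserve the entire objective with relative error $\varepsilon$ (Corollary 1). Theorem 1 is an existence result. For finite $P$, Theorem 2 gives a randomized polynomial-time construction that solves no integer program. Its size is still nearly linear in $m$, but polynomial in $\Delta$ and in the subdeterminants of $W$. Theorem 3 shows that Theorem 1 is optimal up to the polylogarithmic factor when $\varepsilon\le1/200$, $m\ge1/(\varepsilon\delta)$ and $\Delta\ge3/\delta$. Theorem 4 determines, for $m\ge2$, when a distribution-free bound exists with $\delta=0$.

The closest earlier results concern the sparsification of sums of functions. Near-linear sizes are known for $\ell_1$-norms [6,27], where a linear bound was found recently [24], and for sums of seminorms [17]. They are also known for codes and matroid quotients [19,23], and for cuts in balanced digraphs [8], whose balance parameter corresponds to our $\kappa$. The theorem of [18] covers approximately symmetric and monotone losses of one linear form, on a prescribed range of objective values. These results do not cover the functions (2), which are multivariate and in general discontinuous, nonconvex, nonmonotone and inhomogeneous.

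We use random halving and chaining as in [27,17], and we set aside exceptional terms before sampling as in [7,19]. The main step is Lemma 4, which treats the discontinuities and all magnitudes of the objective at once. Section 2 collects the properties of $\Phi$ that it needs. Section 3 contains the upper bounds and Section 4 the lower bounds. Logarithms are to base 2, and $C$ denotes absolute constants that may change from line to line.

## 2 Value functions of mixed-integer linear programs

Let $W\in\mathbb Z^{r\times k}$ have rank $r$, and let $\Theta$ bound the absolute values of its subdeterminants. Let $\mathcal C$ be the cone generated by the columns of the continuous variables.

**Lemma 1** *There are $K\le2^k$ vectors $a_1,\dots,a_K\in\mathbb Z^r$ with $\|W^\top a_j\|_\infty\le\Theta$ and*
$$\mathcal C=\{t:\langle a_j,t\rangle\ge0,\ j=1,\dots,K\}.$$

We fix such a system. Often $K$ is small. One may take $K=0$ if $\mathcal C=\mathbb R^r$, and $K=r$ if the continuous variables consist of one slack variable per row.

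For $\Delta\ge1$, let $\mathcal U_\Delta$ consist of all $u\in\mathbb R^k_+\setminus\{0\}$ whose first $\hat k$ entries are positive and whose positive entries are at least $\|u\|_\infty/\Delta$. Put

$$\Lambda:=k^2\Theta\Delta .$$

Fix $u\in\mathcal U_\Delta$ and a linear subspace $E\subseteq WY$. Write $w:=\|u\|_\infty/\Delta$ and $\varphi:=\Phi(u,\cdot)$, and let $\bar\varphi$ be the value function of the linear relaxation. Then $\bar\varphi$ is finite and sublinear on $E$, and $p(t):=\bar\varphi(t)+\bar\varphi(-t)$ is a seminorm there.

**Proposition 1** *The following hold for all $t,t'\in E$.*

*(i) $\varphi(0)=0$ and $\varphi(t+t')\le\varphi(t)+\varphi(t')$.*

*(ii) $\bar\varphi(t)\le\varphi(t)\le\bar\varphi(t)+\Lambda w$.*

*(iii) If $\varphi(t)<w$, then $t\in\mathcal C$, and $\varphi(\lambda t)=\lambda\varphi(t)$ for all $\lambda>0$ with $\lambda\varphi(t)<w$.*

*(iv) $w|\langle a_j,t\rangle|\le\Lambda p(t)$ for all $j$.*

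*(v) If $\lfloor\langle a_j,t\rangle\rfloor=\lfloor\langle a_j,t'\rangle\rfloor$ for all $j$, then $|\varphi(t)-\varphi(t')|\le\Lambda p(t-t')$.*

Parts (ii) and (v) are versions of the proximity and continuity estimates in [4,12] and [26, Proposition 1]. We need them with explicit constants and in terms of $p$, which may have a kernel. Proofs are given in Appendix A.

## 3 Scenario reduction for mixed-integer two-stage stochastic programs

Let $P$ be a probability measure on a Borel set $\Xi\subseteq\mathbb R^k\times\mathbb R^{r\times m}\times\mathbb R^r$. We impose four conditions.

**(A1)** $W$ is an integer matrix of rank $r$, with $\Theta$ and $K$ as in Section 2.

**(A2)** For each $\xi\in\Xi$, the linear span of $h$ and the columns of $T$ lies in $WY$.

**(A3)** $q\in\mathcal U_\Delta$ for each $\xi\in\Xi$.

**(A4)** $\int_\Xi\|q\|(1+\|T\|+\|h\|)\,P(d\xi)<\infty$.

Complete recourse implies (A2); for relatively complete recourse see Remark 2. Condition (A3) does not restrict how the price level $\|q\|$ varies between scenarios. Finite second moments imply (A4). We set

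$$n:=m+1,\qquad d:=n\log(2\Lambda)\log(K+2).$$

For $z=(z_0,x)\in\mathbb R^n$ let

$$f_\xi(z):=\Phi(q,z_0h-Tx),\qquad F(z):=\int_\Xi f_\xi(z)\,P(d\xi),\qquad G(z):=F(z)+F(-z).$$

Thus $F_P(x)=F(1,x)$ and $F_P^-(x)=F(-1,-x)$. The next lemma, proved in Appendix B, allows us to start from finitely many scenarios.

**Lemma 2** *Assume (A1)–(A4) and let $\eta>0$. There is a finitely supported probability measure $P'$ on $\Xi$ with $|\int f_\xi(z)\,P'(d\xi)-F(z)|\le\eta G(z)$ for all $z\in\mathbb R^n$.*

Until Theorem 1 we assume (A1)–(A3) and consider a measure with $M\ge2$ atoms $(q_i,T_i,h_i)$. Its masses $\pi_i>0$ have an arbitrary sum $\Pi$. Apply Section 2 with $u=\pi_iq_i$ and $t=z_0h_i-T_ix$. The objects $\varphi,\bar\varphi,p,\langle a_j,\cdot\rangle$ become functions $f_i,\bar f_i,p_i,a_{ij}$ of $z$, and $w$ becomes a number $w_i>0$. Put

$$g_i(z):=f_i(z)+f_i(-z),\qquad L_i:=\bigcap_j\ker a_{ij},\qquad p:=\sum_ip_i,\qquad R:=16\Lambda M^2 .$$

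Then $F=\sum_if_i$ and $G=\sum_ig_i$. By Proposition 1, each $g_i$ is subadditive, and

$$|f_i(z+z')-f_i(z)|\le g_i(z'),\qquad p_i\le g_i,\qquad g_i(z)\ge w_i\ \text{ if }z\notin L_i. \tag{4}$$

**Lemma 3** *Let $I\subseteq\{1,\dots,M\}$ and $\tau>0$. Let $Z$ be a subset of a subspace $V\subseteq\mathbb R^n$ such that $p_i(z-z')\le\tau/\Lambda$ for all $z,z'\in Z$ and $i\in I$. Suppose that the restrictions to $V$ of the forms $a_{ij}$ with $i\in I$ and $w_i>\tau$ have rank at most $n'$. Then $Z$ splits into at most $(MK+1)^{n'}$ parts, on each of which every $f_i$ with $i\in I$ varies by at most $2\Lambda\tau$.*

*Proof* If $w_i\le\tau$, then $f_i$ varies on $Z$ by at most $\tau/\Lambda+\Lambda\tau$, by Proposition 1(ii).

If $w_i>\tau$, then $a_{ij}$ varies on $Z$ by less than 1, by part (iv). Its integer part is therefore determined by membership in one halfspace. At most $MK$ halfspaces in dimension $n'$ produce at most $\sum_{l\le n'}\binom{MK}{l}\le(MK+1)^{n'}$ membership patterns. On the points of $Z$ with a given pattern, $f_i$ varies by at most $\tau$, by part (v). $\square$

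A *scale* is a number $s=2^l$ with $l\in\mathbb Z$. For each scale let

$$\mathcal F_s:=\{(f_i(z)/s)_{i=1}^M:G(z)\le s\}\subseteq[0,1]^M.$$

This set contains $0$. An index set $A$ is *$\alpha$-shattered* by a set $\mathcal F$ of vectors if there are thresholds $b_i$ such that every $\sigma\in\{\pm1\}^A$ has a witness $\phi\in\mathcal F$ with $\sigma_i(\phi_i-b_i)\ge\alpha$ for all $i\in A$.

The next lemma limits the number of disjoint shattered sets. We add rescaled witnesses of many such sets and recover most of their signs from the sum, beginning at the largest scale. Lemma 3 bounds the number of signs that can be recovered in this way.

**Lemma 4** *Let $\alpha\ge1/(4M^2)$. Let $A_1,\dots,A_\ell$ be disjoint sets of size $\nu\ge1$, where $A_l$ is $\alpha$-shattered by $\mathcal F_{s_l}$ for some scale $s_l$. Then*
$$\alpha\ell\nu^2\le Cd\log^2M.$$

*Proof* All thresholds are at least $\alpha$, since $f_i\ge0$. The entries of a vector in $\mathcal F_s$ sum to at most 1, so the witness of the all-positive pattern shows $2\alpha\nu\le1$.

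For each $l$ and each sign vector on $A_l$, fix a point $z$ with $G(z)\le s_l$ that yields a witness. Given signs $\sigma$ on $\bigcup_lA_l$, let $z_l$ be the point fixed for $\sigma|_{A_l}$.

Choose $\sigma$ uniformly at random. Independently, form a set $J$ by including each $l$ independently with probability $\rho:=\alpha\nu/64$. For $l\in J$ and $i\in A_l$ put

$$e_i:=\sum_{l'\in J\setminus\{l\}}g_i(z_{l'})/s_{l'},$$

and call $i$ *disturbed* if $e_i>\alpha/2$. Since the sets $A_l$ are disjoint and $G(z_{l'})\le s_{l'}$, the sum of all $e_i$ has expectation at most $\rho^2\ell$. The number $D$ of disturbed indices thus satisfies $\mathbb ED\le2\rho^2\ell/\alpha=\rho\ell\nu/32$. Hence

$$\mathbb E(|J|\nu-16D)\ge\rho\ell\nu/2 .$$

We can therefore fix $J$ so that $\mu:=|J|\nu$ satisfies

$$\mu\ge\alpha\ell\nu^2/128,\qquad\mathbb E(D\mid J)\le\mu/16. \tag{5}$$

At least half of the $2^\mu$ sign vectors on $\bigcup_{l\in J}A_l$ then have $D\le\mu/8$. For these, the set of disturbed indices together with the signs on it has at most $\sum_{j\le\mu/8}\binom\mu j2^j\le2^{3\mu/4}$ possible values.

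The sum $\bar z:=\sum_{l\in J}z_l/s_l$ satisfies $p(\bar z)\le M$. By the usual volume estimate modulo $\ker p$, the set $\{p\le M\}$ splits into at most $(5MR^2)^n$ pieces of $p$-diameter at most $R^{-2}$. Consequently there is a family $\Sigma$ of sign vectors with

$$|\Sigma|\ge2^{\mu/4-1}(5MR^2)^{-n} \tag{6}$$

whose members have the same disturbed indices, the same signs on them, and sums $\bar z$ in the same piece.

We now bound $|\Sigma|$ from above. For $s>0$ define

$$V(s):=\bigcap_{i:\,w_i>s}L_i,\qquad n_s:=\dim V(s)-\dim V(s/R).$$

The subspaces $V(s)$ increase with $s$. Let $s$ be one of the scales $s_l$, $l\in J$. Fix the signs on all $A_l$ with $l\in J$ and $s_l>s$. For the members of $\Sigma$ having these signs, consider

$$z^{(s)}:=\sum_{l\in J,\ s_l\le s}\frac s{s_l}\,z_l .$$

These points lie in $V(s)$ by (4). They differ from $s\bar z$ by a fixed vector, so they form a set of $p$-diameter at most $sR^{-2}$. Lemma 3 with $\tau=s/R$ splits this set into at most $(MK+1)^{n_s}$ parts. On each part, every $f_i$ varies by at most $s/(8M^2)<\alpha s$.

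The factors $s/s_l$ in $z^{(s)}$ are positive integers. Thus, if $l\in J$, $s_l=s$ and $i\in A_l$ is not disturbed, subadditivity gives

$$|f_i(z^{(s)})-f_i(z_l)|\le se_i\le\alpha s/2 .$$

Two sign vectors that differ at $i$ therefore give values $f_i(z^{(s)})$ at least $\alpha s$ apart, and so belong to different parts. The signs at disturbed indices are constant on $\Sigma$. Hence, given the signs at all larger scales, the signs at scale $s$ have at most $(MK+1)^{n_s}$ possible values.

The function $\dim V(\cdot)$ increases by at most $n$ in total. A jump at $w$ contributes to $n_s$ only if $w\le s<Rw$, which holds for at most $\log(2R)$ scales. Multiplying over the scales yields

$$|\Sigma|\le(MK+1)^{n\log(2R)} .$$

Together with (6), this gives $\mu\le Cd\log^2M$. The claim follows from (5). $\square$

To pass from shattering to covering we use the following result of [1]; see also [2, Theorem 12.8]. An *$\alpha$-net* of $\mathcal F$ is a finite set of vectors such that each member of $\mathcal F$ is within $\alpha$ of one of them in the maximum norm.

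**Lemma 5** *Let $0<\alpha<1$, $\nu\ge1$ and $\mathcal F\subseteq[0,1]^I$, with $I$ finite and nonempty. If $\mathcal F$ has no $(\alpha/4)$-shattered set of size greater than $\nu$, then it has an $\alpha$-net $\mathcal N$ with $\log|\mathcal N|\le C\nu\log^2(2|I|/\alpha)$.*

The numbers $\alpha=2^{-j}$ with $1\le j\le2\log M$ will be called *levels*. For $\theta\ge1/M$, a set $I\subseteq\{1,\dots,M\}$ is *$\theta$-admissible* if

- $|I|\ge M/2$ and $\pi_i\le4\Pi/M$ for all $i\in I$;
- for every scale $s$ and every level $\alpha$, the restriction $\mathcal F_s|_I$ has an $\alpha$-net $\mathcal N$ such that $\mathcal N=\{0\}$ or $\log(M|\mathcal N|)\le\theta/\alpha$.

**Proposition 2** *There is a $\theta$-admissible set with $\theta=Cd\log^5M/M$.*

*Proof* For a level $\alpha$ put $\beta:=C_1d\log^3M/(\alpha M)$. Choose a maximal family of disjoint sets of size $\lceil\beta\rceil$, each of which is $(\alpha/4)$-shattered by some $\mathcal F_s$. If the absolute constant $C_1$ is large enough, Lemma 4 shows that their union has at most $M/(8\log M)$ elements.

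Delete these unions for all levels, and also delete the indices with $\pi_i>4\Pi/M$. Each of the two deletions removes at most $M/4$ indices. Let $I$ be the remainder. By maximality, no subset of $I$ of size $\lceil\beta\rceil$ is $(\alpha/4)$-shattered by any $\mathcal F_s$.

If $\beta\le1$, no single index of $I$ is shattered. As $0\in\mathcal F_s$, all entries indexed by $I$ are then below $\alpha/2$, and $\{0\}$ is an $\alpha$-net. If $\beta>1$, Lemma 5 provides a net with $\log(M|\mathcal N|)\le C\beta\log^2M$. $\square$

**Lemma 6** *Let $M\ge\log\Lambda$, let $I$ be $\theta$-admissible, and put $\gamma:=C\theta\log^2M$ with $C$ sufficiently large. With probability at least $1-1/M$, independent uniform signs $(\sigma_i)_{i\in I}$ satisfy*

$$\Big|\sum_{i\in I}\sigma_if_i(z)\Big|\le\sqrt{\gamma F(z)G(z)}+\gamma G(z)\quad(z\in\mathbb R^n),\qquad\Big|\sum_{i\in I}\sigma_i\pi_i\Big|\le\sqrt\gamma\,\Pi. \tag{7}$$

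*Proof* We have $\sum_{i\in I}\pi_i^2\le4\Pi^2/M$. By Hoeffding's inequality, the second estimate fails with probability at most $1/(2M)$.

Let $S$ be the set of scales in $\bigcup_i[w_i,4Rw_i]$. Then $|S|\le CM^2$. Fix $s\in S$ and $\phi\in\mathcal F_s|_I$. At level $\alpha=2^{-j}$, choose a net point $\psi^j$ within $\alpha$ of $\phi$ and put $\phi_i^j:=\max\{\psi_i^j-\alpha,0\}$. Let $\phi^0:=0$. Then $0\le\phi_i^j\le\phi_i$ and $\phi_i-\phi_i^j\le2^{1-j}$, so

$$\|\phi^j-\phi^{j-1}\|_2^2\le4\alpha\|\phi\|_1 .$$

For given $s$ and $j$ there are at most $2^{2\theta/\alpha}$ such increments. If one of them is nonzero, then $\theta/\alpha\ge\log M$. There are at most $CM^3$ pairs $(s,j)$. Hoeffding's inequality and a union bound therefore show that, with probability at least $1-1/(2M)$, all increments satisfy

$$|\langle\sigma,\phi^j-\phi^{j-1}\rangle|\le C\sqrt{\theta/\alpha}\,\|\phi^j-\phi^{j-1}\|_2\le C\sqrt{\theta\|\phi\|_1}.$$

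At the last level, $\|\phi-\phi^j\|_1\le4/M$. Summing over the levels gives, with $\gamma_0=C\theta\log^2M\ge1/M$,

$$\Big|\sum_{i\in I}\sigma_if_i(z)\Big|\le\sqrt{\gamma_0F(z)s}+4s/M\qquad(s\in S,\ G(z)\le s). \tag{8}$$

It remains to treat the other scales. If $G(z)=0$, there is nothing to prove, so let $G(z)>0$. Put $B:=\bigcup_i[w_i/2,Rw_i]$. If $G(z)\in B$, let $\lambda:=1$. Otherwise choose $\lambda>0$ so that $\lambda G(z)\in B$ is an endpoint of the component of $(0,\infty)\setminus B$ containing $G(z)$.

In the second case, for each $i$ the numbers $G(z)$ and $\lambda G(z)$ are either both at most $w_i/2$ or both at least $Rw_i$. For indices of the first kind, Proposition 1(iii) gives $f_i(\pm\lambda z)=\lambda f_i(\pm z)$. For the others, part (ii) shows that $f_i(\pm z)$ and $f_i(\pm\lambda z)/\lambda$ both lie between $\bar f_i(\pm z)$ and $\bar f_i(\pm z)+\Lambda G(z)/R$. In all cases,

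$$|f_i(\pm\lambda z)/\lambda-f_i(\pm z)|\le G(z)/(16M^2).$$

In particular, $G(\lambda z)\le2\lambda G(z)$. The scale $s\in[2\lambda G(z),4\lambda G(z))$ belongs to $S$. Applying (8) to $\lambda z$ and dividing by $\lambda$, we obtain

$$\Big|\sum_{i\in I}\sigma_if_i(z)\Big|\le2\sqrt{\gamma_0\big(F(z)+G(z)/M\big)G(z)}+\frac{17G(z)}M\le2\sqrt{\gamma_0F(z)G(z)}+19\gamma_0G(z).\qquad\square$$

**Theorem 1** *Assume (A1)–(A4) and let $0<\delta\le\varepsilon\le1$. Then $P$ has an $(\varepsilon,\delta)$-reduction with at most*

$$C\,\frac d{\varepsilon\delta}\,\log^7\frac{2d}\delta$$

*atoms, where $d=(m+1)\log(2k^2\Theta\Delta)\log(K+2)$ and $C$ is an absolute constant.*

*Proof* Put $\kappa:=\varepsilon/\delta\ge1$ and $H(z):=F(z)+F(-z)/\kappa$. Then $F\le H$ and $G\le\kappa H$. It suffices to approximate $F$ within $\varepsilon H$. Let $N$ be the asserted bound, with a constant $C_2$ to be chosen.

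First let $P$ have finite support. Suppose the current measure has $M>N$ atoms. Choose $I$ by Proposition 2 and signs satisfying (7), where now

$$\gamma=\gamma(M)=Cd\log^7M/M .$$

After reversing all signs if necessary, at least half of them are negative. Replace $\pi_i$ by $(1+\sigma_i)\pi_i$ for $i\in I$. At most $3M/4$ atoms remain.

Put $\eta_M:=2\sqrt{\kappa\gamma(M)}$. If $\kappa\gamma(M)\le1$, then (7) at $z$ and $-z$ shows that the new quantities satisfy

$$|F'-F|\le\eta_MH,\qquad H'\le(1+2\eta_M)H,\qquad|\Pi'-\Pi|\le\eta_M\Pi. \tag{9}$$

Repeat this step until at most $N$ atoms remain. For large $C_2$ we have $\gamma(M)\le\gamma(N)\sqrt{N/M}$ whenever $M\ge N$. The successive values of $M$ decrease geometrically, so

$$\sum\eta_M\le C\sqrt{\kappa\gamma(N)}\le C\varepsilon\sqrt{(9+\log C_2)^7/C_2}.$$

Choose $C_2$ so that this is at most $\varepsilon/10$. This also ensures $\kappa\gamma(M)\le1$ at every step. By (9), the final function is within $\varepsilon H/8$ of the original $F$, and the final total mass is within $\varepsilon/8$ of 1. After normalization to a probability measure, the error is at most $\varepsilon H/3$.

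For general $P$, first apply Lemma 2 with $\eta=\delta/3$. This changes $F$ by at most $\varepsilon H/3$ and increases $H$ by a factor of at most $5/3$. Reducing $P'$ as above gives a total error of at most $\varepsilon H$. $\square$

Let $v(P)$ denote the infimum in (1).

**Corollary 1** *Assume (A1)–(A4), and let $0<\varepsilon<1$ and $\kappa\ge1$. There is a probability measure $Q$ on $\Xi$ with at most $C\kappa d\varepsilon^{-2}\log^7(2\kappa d/\varepsilon)$ atoms and the following property. For all $c$ and all nonempty $X\subseteq\mathbb R^m$ such that*

$$\langle c,x\rangle\ge0\quad\text{and}\quad F_P^-(x)\le\kappa\big(\langle c,x\rangle+F_P(x)\big)\qquad(x\in X), \tag{10}$$

*replacing $P$ by $Q$ changes the objective of (1) at each $x\in X$ by a factor between $1-\varepsilon$ and $1+\varepsilon$. In particular, $|v(Q)-v(P)|\le\varepsilon v(P)$, and every optimal solution for $Q$ has true cost at most $\frac{1+\varepsilon}{1-\varepsilon}v(P)$.*

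*Proof* Take an $(\varepsilon/2,\varepsilon/(2\kappa))$-reduction and insert (10) into (3). $\square$

Proposition 2 gives no efficient way to find an admissible set. One can be computed if polynomial dependence on $\Lambda$ is accepted. The construction combines the importance scores and covering argument of [17] with a version of the successive spanning forests used for graphs in [15].

**Theorem 2** *Assume (A1)–(A3), let $P$ have finite support and rational data, and let $0<\delta\le\varepsilon\le1$. Put $d':=(m+1)r\Lambda^2\log(K+2)$. Given these data and $\Theta,\Delta,K$, a randomized polynomial-time algorithm finds, with probability at least $2/3$, an $(\varepsilon,\delta)$-reduction with at most*
$$C\frac{d'}{\varepsilon\delta}\log^4\frac{2d'}\delta$$
*atoms.*

*Proof* We show how to compute, for $M\ge16d'$ and with failure probability at most $1/M$, a $\theta$-admissible set with $\theta=Cd'\log^2M/M$. The iteration in the proof of Theorem 1 then applies with random signs and $\gamma=Cd'\log^4M/M$. Its failure probabilities form a geometric sum, which is below $1/3$ if the constant in the stopping size is large.

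We may assume $p\not\equiv0$, since otherwise all $f_i$ vanish by Proposition 1(iv),(v). Let $\zeta$ have density proportional to $e^{-p}$ on $(\ker p)^\perp$, and put $\mu_i:=\mathbb Ep_i(\zeta)$. Then $\sum_i\mu_i=\dim(\ker p)^\perp\le n$.

The $\mu_i$ can be estimated within a factor of 2 in randomized polynomial time by log-concave sampling [21], [17, Section 3.4]. Indeed, $p_i$ and its kernel are computable by linear programming. On $(\ker p)^\perp$, the ratio of $p$ to the Euclidean norm lies between positive numbers of polynomial encoding length. The subspace $L_i$ is also computable, being the preimage of the lineality space of $\mathcal C$.

Let $I$ be the complement of the following three sets.

1. The indices with $\pi_i>4\Pi/M$.
2. The indices whose estimate of $\mu_i$ exceeds $16n/M$.
3. The indices selected in $\lfloor M/(8n)\rfloor$ successive passes. A pass scans the indices not selected in earlier passes in order of decreasing $w_i$. It selects $i$ if $L_i$ does not contain the intersection of the subspaces already selected in this pass.

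A pass selects at most $n$ indices. The three sets therefore have at most $M/4$, $M/8$ and $M/8$ elements, and $\mu_i\le32n/M$ on $I$.

Put $p_I:=\max_{i\in I}p_i$. Borell's lemma [5] gives $\Pr(p_i(\zeta)>\lambda\mu_i)\le2e^{-\lambda/C}$ for $\lambda>0$. Hence $A:=\{p_I\le\beta\}$ has probability at least $1/2$ for $\beta:=Cn\log M/M$. If $p(z)\le1$, the translate $A+\lambda z$ has probability at least $e^{-\lambda}/2$. Points at $p_I$-distance greater than $2\beta/\lambda$ give disjoint translates, so a subset of $\{p\le1\}$ with such pairwise distances has at most $2e^\lambda$ points.

It follows that $\{p\le1\}$ splits into at most $2e^\lambda$ pieces of $p_I$-diameter at most $4\beta/\lambda$. Taking $\lambda=1$ and six equally spaced points on a segment also shows that the whole set has $p_I$-diameter at most $10\beta$.

Fix a scale $s$ and a level $\alpha$, and put $\tau:=\alpha s/(2\Lambda)$. Call $i$ *heavy* if $w_i>\tau$. If $G(z)\le s$, then by (4) at most $2\Lambda/\alpha$ heavy indices have $z\notin L_i$. Some pass therefore contains at most

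$$\nu:=\lfloor32\Lambda n/(\alpha M)\rfloor$$

of them. Let $V$ be the intersection of the subspaces $L_i$ over the other heavy indices of this pass. Then $z\in V$, and there are at most $M^{\nu+1}$ possibilities for $V$.

The intersection over all heavy indices of the pass has codimension at most $r\nu$ in $V$. By the selection rule, it lies in $L_i$ for every heavy $i\in I$. So the forms $a_{ij}$ of the heavy indices in $I$ have rank at most $r\nu$ on $V$.

Now split $\{G\le s\}$ according to $V$, then into pieces of $p_I$-diameter at most $\tau/\Lambda$, and finally by Lemma 3. This produces an $\alpha$-net of $\mathcal F_s|_I$ with

$$|\mathcal N|\le M^{\nu+1}\cdot2e^{8\Lambda^2\beta/\alpha}\cdot(MK+1)^{r\nu}.$$

Let $b:=d'\log M/(\alpha M)$. If $b$ is below a small absolute constant, then $\nu=0$ and $10\beta s\le\tau/\Lambda$. Lemma 3 then applies to all of $\{G\le s\}$ with $n'=0$, so $\{0\}$ is an $\alpha$-net. Otherwise $\log(M|\mathcal N|)\le Cb\log M$. Thus $I$ is admissible. $\square$

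*Remark 1* The second inequality in (10) holds in several standard situations.

- If $\mathcal C=\mathbb R^r$ and all costs are positive, it holds with $\kappa=C_W\Delta$, where $C_W$ depends only on $W$. Indeed, $\Phi(u,t)$ then lies between constant multiples of $\|u\|\|t\|/\Delta$ and $\|u\|\|t\|$.
- It holds with $\kappa=1$ for symmetric recourse, such as the discontinuous batch cost $u\lceil|t|\rceil$.
- If $\Phi(q,\cdot)$ is nondecreasing and $h\ge0$, then $F_P^-(x)\le\int\Phi(q,Tx)\,P(d\xi)$. It then suffices that buying the first-stage output in the second stage costs, on average, at most $\kappa$ times the objective.
- It holds for some finite $\kappa$ whenever $X$ is bounded and $v(P)>0$.

*Remark 2* Suppose that, instead of (A2), we only know $h-Tx\in WY$ for $x\in X$ and $\xi\in\Xi$. By [4] or [26, Proposition 1(ii)], there is an integer $\ell\ge1$, depending only on $W$, such that

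$$\Phi(u,t)\le\Phi(u,t')+\ell\|u\|_\infty\big\lceil\|t-t'\|_1\big\rceil\qquad(t,t'\in WY,\ u\ge0).$$

Allow a violation of $Wy=t$ whose $\ell_1$-norm is bounded by a new integer variable of cost $\ell\|u\|_\infty$. This leaves $\Phi$ unchanged on $WY$, and the enlarged model satisfies (A1)–(A4) with $\ell\Delta$ in place of $\Delta$. The results therefore apply on $X$, with $F_P^-$ and all constants taken from the enlarged model.

## 4 Lower bounds

For sums of seminorms, no condition number enters the size of a sparsifier [17]. With integer recourse, the factor $\log\Delta$ is unavoidable, already for one constraint. We combine the complete bipartite digraphs used for directed cuts in [11] with a digit expansion of the first-stage variables.

**Theorem 3** *Let $0<\delta\le\varepsilon\le1/200$, $m\ge1/(\varepsilon\delta)$ and $\Delta\ge3/\delta$. Let $W=(1,-1,1,-1)$ and $\hat k=2$. There is a finitely supported $P$ satisfying (A1)–(A4) such that every $(\varepsilon,\delta)$-reduction of $P$ retains at least*

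$$\frac{m\log\Delta}{C\,\varepsilon\delta\log(1/\delta)}$$

*of its scenarios.*

*Proof* All scenarios have $h=0$ and $q=(1/\Delta,1/\Delta,1,\delta)$. Put $D:=\lceil2/\delta\rceil$. The function $\varphi=\Phi(q,\cdot)$ satisfies

$$\varphi(t)=\max\{t,-\delta t\}\quad(|t|\le1/D),\qquad\varphi(t)\le|t|/\Delta\quad(t\in\mathbb Z).$$

For the first identity, note that any solution with $y_1\ne y_2$ costs at least $\delta/2\ge1/D$. Set

$$\ell:=\Big\lfloor\frac{\log\Delta}{\log D}\Big\rfloor\ge1,\qquad\beta:=\Big\lfloor\frac1{200\varepsilon}\Big\rfloor\ge1,\qquad\nu:=\beta\Big\lfloor\frac1{200\delta}\Big\rfloor\ge\beta^2 .$$

Choose $\lfloor m/(2\nu)\rfloor$ pairs $(U,V)$ of coordinate sets, all disjoint and of size $\nu$. For each pair and each $j=1,\dots,\ell$, form a *block* of $\nu^2$ scenarios with

$$-Tx=D^j(x_a-x_b)\qquad(a\in U,\ b\in V).$$

Let $P$ be uniform on all these scenarios, and let $Q$ be an $(\varepsilon,\delta)$-reduction. Rescale both measures so that each scenario has $P$-mass 1, and measure costs in units of $1/D$. Let $\Omega$ be the largest $Q$-mass of a block.

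Fix a block $(U,V,j)$, and write $\omega_{ab}$ for its $Q$-masses. Given $U'\subseteq U$ and $V'\subseteq V$, let $x$ equal $D^{-j-1}$ on $U'\cup(V\setminus V')$ and $0$ elsewhere. In this block, the scenarios in $U'\times V'$ cost 1 and the others cost at most $\delta$. At $-x$, all of them cost at most 1.

At both $x$ and $-x$, a scenario of block $(U,V,j')$ costs at most $D^{j'-j}$ if $j'<j$, and at most $D^{j'-j}/\Delta$ if $j'>j$. These bounds sum over $j'\ne j$ to at most $2\delta$. Scenarios of other pairs cost nothing. Therefore

$$0\le F_P(x)-|U'||V'|\le3\delta\nu^2,\qquad0\le F_Q(x)-\sum_{U'\times V'}\omega_{ab}\le3\delta\Omega,\qquad F_P^-(x)\le(1+2\delta)\nu^2 .$$

Taking $U'=U$ and $V'=V$ in (3), for each block, gives $\Omega\le2\nu^2$. For general $U'$ and $V'$, (3) then yields

$$\Big|\sum_{U'\times V'}(\omega_{ab}-1)\Big|\le\varepsilon|U'||V'|+8\delta\nu^2. \tag{11}$$

Suppose that at least half of the $\omega_{ab}$ vanish. Choose $V_0\subseteq V$ of size $\beta^2$ such that at least half of the entries in $U\times V_0$ vanish. Let $n_a\le\beta^2$ count these zeros in row $a$. For random signs, Khintchine's inequality gives

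$$\mathbb E\sum_{a\in U}\Big|\sum_{b\in V_0}\sigma_b(\omega_{ab}-1)\Big|\ge\frac12\sum_a\sqrt{n_a}\ge\frac1{2\beta}\sum_an_a\ge\frac{\nu\beta}4 .$$

Fix signs attaining this bound. Split $V_0$ by these signs and $U$ by the signs of the inner sums. For one of the four resulting rectangles, the left-hand side of (11) is at least $\nu\beta/16$. The right-hand side is at most $\varepsilon\nu\beta^2+8\delta\nu^2\le9\nu\beta/200$, a contradiction.

Thus $Q$ retains more than $\nu^2/2$ scenarios in each block, and at least $\ell m\nu/8$ in total. $\square$

For this model one may take $\Theta=1$ and $K=0$, so that $d=(m+1)\log(32\Delta)$. In the stated range, Theorems 1 and 3 thus differ by at most $C\log^8(2d/\delta)$. We do not determine the exact logarithmic factor.

Finally, the term $\delta F_P^-$ in (3) can be dropped exactly when shortage and surplus have comparable costs.

**Theorem 4** *Assume (A1) and $m\ge2$. Let $\mathcal U\subseteq\mathcal U_\Delta$ be a Borel set and $E\subseteq WY$ a linear subspace. Consider all distributions satisfying (A4) whose scenarios have $q\in\mathcal U$ and have $h$ and the columns of $T$ in $E$.*

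*(i) If there is $\kappa\ge1$ with $\Phi(u,-t)\le\kappa\Phi(u,t)$ on $\mathcal U\times E$, then for $0<\varepsilon\le1$ each of these distributions has an $(\varepsilon,0)$-reduction with at most $C\kappa d\varepsilon^{-2}\log^7(2\kappa d/\varepsilon)$ atoms.*

*(ii) Otherwise, for every $M$, there is such a distribution with $M$ scenarios whose $(1/2,0)$-reductions must retain all $M$ of them.*

*Proof* For (i), apply Theorem 1 with the parameters $\varepsilon/2$ and $\varepsilon/(2\kappa)$.

For (ii), choose $u\in\mathcal U$ and $t\in E$ with $\Phi(u,-t)>2M^3\Phi(u,t)$. Let $P$ be uniform on the scenarios with cost $u$ and

$$h_i-T_ix=(x_2-2ix_1+i^2-1)\,t\qquad(i=1,\dots,M).$$

At $x=(j,j^2,0,\dots,0)$, this right-hand side is $((i-j)^2-1)t$. Scenario $j$ therefore gives $F_P(x)\ge\Phi(u,-t)/M$. By subadditivity, every other scenario costs at most $M^2\Phi(u,t)$. If $Q$ omits scenario $j$, then $F_Q(x)<F_P(x)/2$. $\square$

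## A Proofs of Lemma 1 and Proposition 1

A nonzero vector of a subspace of $\mathbb R^k$ is *elementary* if its support is minimal. Every vector of the subspace is a positive combination of at most $k$ elementary vectors that are *conformal* to it, meaning that each of their nonzero entries has the sign of the corresponding entry of the given vector [25]. By Cramer's rule, the elementary vectors of $\ker W$ and $\ker(W\ W)$ can be scaled to integer vectors with entries of absolute value at most $\Theta$. We always use this scaling.

For Lemma 1, let $a$ satisfy $\langle a,t\rangle\ge0$ on $\mathcal C$. Decompose $W^\top a=\sum_l\lambda_lW^\top a^l$ conformally in the row space of $W$. Each $a^l$ is again nonnegative on $\mathcal C$, and $a=\sum_l\lambda_la^l$ because $W$ has rank $r$.

An elementary vector of the row space vanishes on $r-1$ independent columns of $W$. Thus $a^l$ may be taken to be their cofactor vector, up to sign. It is then integral, and the entries of $W^\top a^l$ are zero or subdeterminants, up to sign. Hence at most $2\binom k{r-1}\le2^k$ such vectors generate the dual cone of $\mathcal C$. This proves Lemma 1.

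We turn to Proposition 1. The infimum in (2) is attained whenever it is finite, because only finitely many integer parts have cost below a given bound.

(i) The set $Y$ contains $0$ and is closed under addition, and $u\ge0$.

(ii) We use the argument of [12]. Let $\bar y$ solve the relaxation, and let $y\in Y$ be feasible. Decompose $y-\bar y=\sum_l\lambda_le^l$ conformally in $\ker W$. The point $y':=y-\sum_l\lfloor\lambda_l\rfloor e^l$ lies coordinatewise between $\bar y$ and $y$, and its first $\hat k$ entries are integers. It is therefore feasible. Moreover $\|y'-\bar y\|_1\le k^2\Theta$, and $\|u\|_\infty=\Delta w$ gives the claim.

(iii) A solution of cost less than $w$ has integer part zero. Hence $t\in\mathcal C$, and scaling this solution gives $\varphi(\lambda t)\le\lambda\varphi(t)$. If the right-hand side is less than $w$, an optimal solution for $\lambda t$ can be scaled back in the same way.

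(iv) Let $\bar y$ solve the relaxation for $t$. The continuous columns lie in $\mathcal C$, so

$$\langle a_j,t\rangle=\langle W^\top a_j,\bar y\rangle\ge-\Theta\sum_{l\le\hat k}\bar y_l\ge-\Theta\,\bar\varphi(t)/w .$$

Apply the same estimate to $-t$.

(v) Let $y$ be optimal for $t$, and let $\hat y$ be obtained by setting its continuous entries to zero. Each $\langle a_j,W\hat y\rangle$ is an integer not exceeding $\langle a_j,t\rangle$. By assumption, it does not exceed $\langle a_j,t'\rangle$ either. Thus $t'-W\hat y\in\mathcal C$, and some $y''\in Y$ with the same integer part as $y$ is feasible for $t'$.

Write an optimal solution of the relaxation for $t'-t$ as $y^0+y^+$, where $y^0$ is supported on the variables of cost zero and $y^+$ on the others. Then $y^0$ has integer part zero, and $\|y^+\|_1\le p(t-t')/w$. Decompose

$$(y''-y-y^0,\,-y^+)=\sum_l\lambda_l(e^l,\tilde e^l)$$

conformally in $\ker(W\ W)$. Let $e$ be the sum of $\lambda_le^l$ over the indices with $\tilde e^l\ne0$. These $\lambda_l$ sum to at most $\|y^+\|_1$, and $We=Wy^+$.

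The point $y+y^0+e$ lies coordinatewise between $y+y^0$ and $y''$. It therefore belongs to $Y$, and it is feasible for $t'$. Its cost is at most

$$\varphi(t)+\Delta w\,k\Theta\|y^+\|_1\le\varphi(t)+\Lambda p(t-t').$$

Exchanging $t$ and $t'$ completes the proof. $\square$

## B Proof of Lemma 2

Define $\bar f_\xi,p_\xi,w_\xi,L_\xi$ for each scenario as in Section 3, with mass 1. Put

$$p(z):=\int p_\xi(z)\,P(d\xi),\qquad b(z):=\int w_\xi\mathbf 1_{\{z\notin L_\xi\}}\,P(d\xi).$$

Basic solutions of the relaxation give $p_\xi(z)\le C_W\|q\|(\|T\|+\|h\|)\|z\|$, where $C_W$ depends only on $W$. Both integrals are thus finite by (A4). Proposition 1 yields

$$G\ge\max\{p,b\},\qquad f_\xi(z)\le\Lambda\big(p_\xi(z)+w_\xi\mathbf 1_{\{z\notin L_\xi\}}\big). \tag{12}$$

Outside one null set, $p_\xi$ vanishes on $\ker p$. By Proposition 1(iv),(v), $f_\xi$ is then invariant under translations by $\ker p$. It is therefore enough to consider $z\ne0$ in $(\ker p)^\perp$, where $p$ is a norm.

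The span of $\{b<\beta\}$ shrinks as $\beta\downarrow0$, so it equals a fixed subspace $V_0$ for all $\beta\le\beta_0$, for some $\beta_0>0$. Since $b(\sum_l\lambda_lz_l)\le\sum_lb(z_l)$, we have $b\le n\beta$ on $V_0$ for every such $\beta$. Hence $b=0$ on $V_0$, and $V_0\subseteq L_\xi$ outside one null set. Off $V_0$ we have $b\ge\beta_0$. After removing the null sets, (12) shows that the functions $\xi\mapsto f_\xi(z)/G(z)$ have the integrable envelope

$$e(\xi):=\Lambda\Big(\sup_z\frac{p_\xi(z)}{p(z)}+\frac{w_\xi}{\beta_0}\Big).$$

For $\rho>0$ define $\psi_z(\xi):=0$ if $\|\xi\|>\rho$. If $\|\xi\|\le\rho$, let $\psi_z(\xi)$ be $f_\xi(z)/G(z)$ when $p(z)\le\rho$, and $\bar f_\xi(z)/G(z)$ otherwise. Then

$$|f_\xi(z)/G(z)-\psi_z(\xi)|\le e(\xi)\mathbf 1_{\{\|\xi\|>\rho\}}+\Lambda w_\xi/\rho. \tag{13}$$

Choose $\rho$ so that the right-hand side has integral less than $\eta/4$.

For $\|\xi\|\le\rho$ and $p(z)\le\rho$, the integer part of an optimal solution has $\ell_1$-norm at most $\bar f_\xi(z)/w_\xi+\Lambda$, which is uniformly bounded. On this set, $f_\xi(z)$ is therefore the minimum of finitely many linear programming values, and so it is the restriction of a semialgebraic function of $(\xi,z)$. The function $\bar f_\xi(z)$ is the restriction of a semialgebraic function as well.

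Treating $1/G(z)$ as an additional real parameter, we see that the subgraphs of the $\psi_z$ are traces of a semialgebraic family. They thus form a Vapnik–Chervonenkis class [13, Chapter 5]. The functions are jointly Borel measurable in $(z,\xi)$ and have an integrable envelope. Their empirical means therefore converge almost surely to their expectations, uniformly in $z$ [28, Theorems 2.4.3 and 2.6.7].

Applying the ordinary law of large numbers to the right-hand side of (13), we conclude that the empirical measure of a sufficiently large sample can be taken as $P'$. $\square$
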